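# Oracle complexity in optimizing near a probability measure: from $k^{-2}$ to $k^{-5/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov's method minimizes a geodesically convex functional on $\mathcal P_2(\mathbb R^d)$ at the rate $LR^2/k^2$, provided that its Wasserstein gradient is pointwise Lipschitz and a minimizer lies within distance $R$ of the initial measure $\rho_0$. We ask how far deterministic methods can improve this rate, counting calls to an oracle for the value and the gradient field. Such functionals also have Dirac minimizers, so we require the output to stay within distance $O(R)$ of $\rho_0$.

Suppose that $\rho_0$ is not carried by a hyperplane, that $R$ is below an explicit threshold depending only on $\rho_0$, and that $k\gtrsim d\log(2d)$. We give a method with error $O(LR^2/k^{5/2})$, where the constant depends on $\rho_0$. The exponent is sharp: for a product of circles and $R\lesssim k^{-3}$, the minimax error has exact order $LR^2\sqrt d/k^{5/2}$. If also $d\gtrsim\log^3k$, this order is correct up to a factor $\sqrt{\log k}$ for the standard Gaussian with $R\lesssim k^{-3}$, and for the discrete cube with any $R\le1/5$. In contrast, if $\rho_0$ is non-atomic and carried by a hyperplane, then $k^{-2}$ is optimal as $R\to0$, even in the plane.

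## 1 Introduction

Many problems in statistics and scientific computing take the form
$$m_F=\min_{\rho\in\mathcal P_2(\mathbb R^d)}F[\rho].\tag{1.1}$$
Following the continuous-time work of Chen et al. (2025), Tang, Li and Gangbo (2026) carried Nesterov's method over to (1.1) by lifting measures to random variables. They assume that $F$ is finite, geodesically convex and everywhere Wasserstein differentiable, with
$$\big|\nabla_{W_2}F[\rho](x)-\nabla_{W_2}F[\rho'](y)\big|\le\frac L2\big(|x-y|+W_2(\rho,\rho')\big)\tag{1.2}$$
for all $\rho,\rho'$ and all $x,y\in\mathbb R^d$. We call this class $\mathcal F_L$. If a minimizer lies within distance $R$ of $\rho_0$, their method has the Euclidean error $O(LR^2/k^2)$ after $k$ steps.

Ushiyama et al. (2026) and Nylöf et al. (2026) obtained the same rate for composite objectives. Nylöf et al. show that it is optimal in sufficiently high dimension. Ushiyama et al. observe that a functional with a convex lift can be minimized over Dirac masses. Hence, for $k\gg d$ and unrestricted output, (1.1) is just a problem in $\mathbb R^d$.

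A Dirac mass is often useless, however. If $F$ penalizes violations of convex moment constraints, one wants to repair $\rho_0$ by a small transport, without collapsing it to a point. Nesterov's iterates do stay within distance $O(R)$ of $\rho_0$, and this part of their behavior does not follow from the Dirac reduction. This leads to the question:

> *Is $k^{-2}$ the best possible rate on $\mathcal F_L$ when the output must stay within distance $O(R)$ of $\rho_0$?*

The lift suggests that it is, since $k^{-2}$ is optimal on a Hilbert space. But the Hilbert-space analysis leaves two properties unused.

- **Relabeling.** Every rearrangement of a lifted minimizer is again a minimizer. This gives each gradient cut an extra margin, proportional to the $L^1$ norm of the centered gradient.
- **Pointwise smoothness.** By (1.2), a change of measure affects the gradient field by an amount that is controlled in $L^\infty$, and not only in $L^2$.

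Together these properties gain a factor $\sqrt k$, and in general nothing more can be gained.

### 1.1 Main Contributions

1. **A faster method.** If $\rho_0$ is not carried by a hyperplane, $R$ is below a threshold depending only on $\rho_0$, and $k\gtrsim d\log(2d)$, we attain the rate $k^{-5/2}$ with output within distance $2R$ (Theorem 3.1).
2. **Matching lower bounds.** For a product of circles and $R\lesssim k^{-3}$, our bound is optimal among deterministic methods in both $k$ and $d$. If $d\gtrsim\log^3k$, it is optimal up to $\sqrt{\log k}$ for the Gaussian at these radii, and for the discrete cube at all radii $R\le1/5$ (Theorem 3.2(ii)–(iii)).
3. **A dichotomy.** For non-atomic $\rho_0$ and in the limit of small $R$, Nesterov's rate is optimal among deterministic methods if and only if $\rho_0$ is carried by a hyperplane (Corollary 3.1).

All our bounds count oracle calls, and not arithmetic operations.

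The proofs use several known ideas. The coupling inequality behind our method is that of Monteiro and Svaiter (2013). Combining descent with localization is in the spirit of Bubeck, Lee and Singh (2015). Centroids of log-concave measures restricted by cuts appear in learning theory (Gilad-Bachrach et al., 2004). Loginov et al. (2026) study finite-dimensional problems whose domain and smoothness involve different norms; here the second norm comes from relabeling. Our lower bounds use the resisting oracle of Nemirovski and Yudin (1983), adapted to smooth functions by Guzmán and Nemirovski (2015). Two-argument smooth maxima occur in such arguments in Bai (2026). We need an asymmetric, homogeneous one in order to keep (1.2) at every measure.

Section 2 recalls the lift and fixes the oracle model. Section 3 presents the method, its analysis and the lower-bound construction. Section 4 applies the construction to four initial measures.

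## 2 Background

Throughout, $c,C$ denote positive universal constants, and $c_s,C_s$ depend only on the parameter $s$ of Definition 2.1.

### 2.1 Hilbert Space Lifting

Let $\Omega=\mathbb R^d\times(0,1)$, $\nu=\rho_0\otimes\mathrm{Leb}$ and $X_0(x,u)=x$. Every $\rho\in\mathcal P_2(\mathbb R^d)$ is then the law of some $X\in L^2(\nu)=L^2(\nu;\mathbb R^d)$ with $\|X-X_0\|=W_2(\rho,\rho_0)$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\nu)$ and $L^1(\nu)$, and set
$$\bar X=\int X\,d\nu,\qquad X^\circ=X-\bar X,\qquad\widetilde F(X)=F[X_\#\nu].$$

**Proposition 2.1** (Gangbo and Tudorascu, 2019; Parker, 2024). *A real-valued $F$ is everywhere Wasserstein differentiable if and only if $\widetilde F$ is Fréchet differentiable, and then $\nabla\widetilde F(X)=\nabla_{W_2}F[X_\#\nu]\circ X$. In this case $F$ is geodesically convex if and only if $\widetilde F$ is convex.*

Thus $\widetilde F$ is convex and $L$-smooth for $F\in\mathcal F_L$. Every coupling $\pi$ of two measures $\rho,\rho'$ can be realized on $(\Omega,\nu)$, so
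$$F[\rho']\ge F[\rho]+\int\nabla_{W_2}F[\rho](x)\cdot(y-x)\,d\pi(x,y).\tag{2.1}$$

### 2.2 The Oracle Model

A call at any $\rho\in\mathcal P_2(\mathbb R^d)$ returns $F[\rho]$ and the field $\nabla_{W_2}F[\rho]:\mathbb R^d\to\mathbb R^d$ of (1.2). Algorithms know $\rho_0$, $R$ and $L$. We call $F$ *admissible* if $F\in\mathcal F_L$ and $F$ has a minimizer within distance $R$ of $\rho_0$.

**Definition 2.1** (Minimax error). For $s\ge1$, let $\mathcal E_k(\rho_0,R,s)$ be the infimum of all $\delta$ with the following property. Some deterministic algorithm with at most $k$ calls returns, for every admissible $F$, a measure $\hat\rho$ with
$$W_2(\hat\rho,\rho_0)\le sR,\qquad F[\hat\rho]-m_F\le\delta LR^2.$$

This quantity does not depend on $L$. The lifted Nesterov method, projected onto $\{\|X-X_0\|\le R\}$, gives $\mathcal E_k(\rho_0,R,s)\le2/k^2$ (Beck and Teboulle, 2009).

We will use the Dirac reduction to estimate $m_F$.

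**Proposition 2.2** (Dirac reduction). *For admissible $F$, a number $\ell\in[m_F,m_F+\varepsilon]$ can be found with $Cd\log(2+LR^2/\varepsilon)$ calls.*

*Proof.* If $z$ is the mean of $\rho'$, then (2.1) with $\rho=\delta_z$ gives $F[\rho']\ge F[\delta_z]$. So the convex $L$-smooth function $z\mapsto F[\delta_z]$ attains the value $m_F$ in the ball $B(\bar X_0,R)$, where its oscillation is at most $2LR^2$. After $j$ calls, the center of gravity method has error at most $CLR^2(1-1/e)^{j/d}$ (Bubeck, 2015, Theorem 2.1). ∎

We measure the nondegeneracy of $\rho_0$ by
$$\kappa=\min_{|u|=1}\int|u\cdot X_0^\circ|\,d\nu,\qquad\sigma=\|X_0^\circ\|.$$
We have $\kappa>0$ exactly when $\rho_0$ is not carried by an affine hyperplane. In that case we set $\gamma=\kappa/\sigma\in(0,1]$.

## 3 Main Results

### 3.1 Algorithm

Assume $\kappa>0$. For an integer $n\ge2000$, set
$$\tau=\frac R{\sqrt n},\qquad r=\frac{\gamma R}{32},\qquad\Lambda=\frac{L\tau^3}r,\qquad\varepsilon=\frac\Lambda n=\frac{32LR^2}{\gamma n^{5/2}}.\tag{3.1}$$
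The method maintains an iterate $X$ and a center $Z$, and it has two ingredients.

**A thresholded step.** Given $U\in L^2(\nu)$ and $\mu>0$, one call provides the field $\xi=\nabla_{W_2}F[U_\#\nu]$. For $M\ge0$, let $v_M(\omega)$ be the solution $v\in\mathbb R^d$ of
$$0\in\xi(U(\omega)+v)+\mu v+M\,\partial|v|.\tag{3.2}$$
Only particles on which the field exceeds $M$ move. We define $\mathrm{step}(U,\mu)=v_M$ for the smallest $M$ with $M=L\|v_M\|$. Lemma 3.2 shows that this is well defined.

**A Gaussian center.** Suppose that cuts $(g_1,Z_1),\dots,(g_j,Z_j)$ have been recorded. Let $V\subset L^2(\nu)$ be a finite-dimensional subspace containing the constants and all the $g_i$. Let $W$ be the centered Gaussian vector in $V$ with covariance $R^2I$ on the constants and $(\tau/6)^2I$ on their orthogonal complement. Put
$$\mathcal K_j=\{w\in V:\langle g_i,X_0+w-Z_i\rangle\le0\text{ for }i\le j\},\qquad Z_{j+1}=X_0+\mathbb E[W\mid W\in\mathcal K_j].\tag{3.3}$$
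Enlarging $V$ adds an independent centered component to $W$, so $Z_{j+1}$ does not depend on $V$.

**Table 1.** The method. Start with $X=X_0$, no cuts, and $\ell$ from Proposition 2.2. Repeat the following steps.

| Step | Action |
|---|---|
| 1 | Set $\Delta=\widetilde F(X)-\ell$. If $\Delta\le\varepsilon$, return $X_\#\nu$. |
| 2 | Compute the center $Z$ by (3.3). If $\lVert Z-X_0\rVert>\frac32R$, record the cut $(Z-X_0,Z)$ and go to Step 1. |
| 3 | Set $\theta=\Delta/(\Delta+\Lambda)$, $\mu=(\Delta+\Lambda)/\tau^2$ and $U=(1-\theta)X+\theta Z$. |
| 4 | Set $v=\mathrm{step}(U,\mu)$, $Y=U+v$, $g=\nabla\widetilde F(Y)$ and $D=\frac12(\theta\Delta+\mu\lVert v\rVert^2)$. |
| 5 | If $\widetilde F(X)-\widetilde F(Y)\ge D$, replace $X$ by $Y$ (a *descent*). Otherwise record the cut $(g,Z)$. |

Every iterate is a function of $X_0$. If $\rho_0$ is an empirical measure, the method therefore only moves its particles.

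### 3.2 Convergence Analysis

**Theorem 3.1** (Upper bound). *Suppose that $\kappa>0$, $0<R\le\kappa/2$ and $k\ge Cd\log(2d)$. Then*
$$\mathcal E_k(\rho_0,R,2)\le\frac C{\gamma\,k^{5/2}}.$$

We aim at a slightly contracted minimizer $Z^\star$. Relabeling separates $Z^\star$ from every gradient cut by an $L^1$ margin, and the thresholded step turns this into an $L^2$ margin of order $\tau$. Up to logarithmic terms, only $O(n)$ such cuts and $O(n)$ descents can occur.

**Lemma 3.1** (Margin from relabeling). *Let $F$ be admissible and $R\le\kappa/2$. There is $Z^\star$ with $\|Z^\star-X_0\|\le\frac54R$ such that, for every $Y\in L^2(\nu)$ and $g=\nabla\widetilde F(Y)$,*
$$\langle g,Y-Z^\star\rangle\ge\widetilde F(Y)-m_F+r\|g^\circ\|_1.\tag{3.4}$$

*Proof.* Let $X^\star$ minimize $\widetilde F$, with $\|X^\star-X_0\|\le R$. For every unit vector $u$,
$$\int|u\cdot(X^\star)^\circ|\,d\nu\ge\kappa-R\ge\kappa/2.$$
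On $\Omega\times\Omega$ define
$$\chi(\omega,\omega')=\operatorname{sign}\big(g^\circ(\omega)\cdot(X^\star)^\circ(\omega')\big),\qquad\zeta=\chi-\int\chi\,d\nu(\omega)-\int\chi\,d\nu(\omega')+\iint\chi\,d\nu\,d\nu.$$
Then $|\zeta|\le4$, and $\zeta$ has mean zero in each variable. Hence $\pi=(1+\zeta/4)\,\nu\otimes\nu$ is a probability measure with both marginals equal to $\nu$. Centering in both variables is a self-adjoint operation, so
$$\int g(\omega)\cdot X^\star(\omega')\,d\pi=\bar g\cdot\overline{X^\star}+\frac14\iint\big|g^\circ(\omega)\cdot(X^\star)^\circ(\omega')\big|\,d\nu\,d\nu\ge\bar g\cdot\overline{X^\star}+\frac\kappa8\|g^\circ\|_1.$$
Apply (2.1) to the law of $(Y(\omega),X^\star(\omega'))$ under $\pi$, and also to the law of $(Y,X^\star)$ under $\nu$. This gives
$$m_F\ge\widetilde F(Y)+\langle g,\overline{X^\star}-Y\rangle+\frac\kappa8\|g^\circ\|_1,\qquad m_F\ge\widetilde F(Y)+\langle g,X^\star-Y\rangle.$$
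Add these with weights $t=R/(4\sigma)\le1$ and $1-t$. Since $t\kappa/8=r$, we obtain (3.4) for $Z^\star=(1-t)X^\star+t\overline{X^\star}$. Finally,
$$Z^\star-X_0=(1-t)(X^\star-X_0)+t(\overline{X^\star}-\bar X_0)-tX_0^\circ$$
has norm at most $R+t\sigma=\frac54R$. ∎

**Lemma 3.2** (Thresholded step). *Let $F\in\mathcal F_L$. Then $v=\mathrm{step}(U,\mu)$ is well defined, and $g=\nabla\widetilde F(U+v)$ satisfies*
$$-\langle g,v\rangle\ge\mu\|v\|^2,\qquad|g+\mu v|\le\tfrac32L\|v\|\quad\nu\text{-a.e.}\tag{3.5}$$

*Proof.* We first show that $\xi=\nabla_{W_2}F[\rho]$ is monotone on all of $\mathbb R^d$, for any $\rho$. Let $\rho_x=(1-\delta)\rho+\delta\,\delta_x$ with $0<\delta<1$, and couple $\rho_x$ with $\rho_y$ by moving only the added atom. Adding (2.1) in both directions gives
$$\big(\nabla_{W_2}F[\rho_x](x)-\nabla_{W_2}F[\rho_y](y)\big)\cdot(x-y)\ge0.$$
Letting $\delta\to0$ and using (1.2) proves monotonicity.

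Since $\xi$ is also continuous, the operator $v\mapsto\xi(x+v)+M\partial|v|$ is maximal monotone. By Minty's theorem, (3.2) has a unique solution for each value $x=U(\omega)$. Pair (3.2) with $v$, and pair the difference of two such inclusions, with data $(x,M)$ and $(x',M')$, with $v-v'$. Monotonicity gives
$$\mu|v|\le|\xi(x)|,\qquad\mu|v-v'|\le\tfrac L2|x-x'|+|M-M'|.$$
So $v_M\in L^2(\nu)$, and $M\mapsto L\|v_M\|$ is continuous, nonnegative and bounded. It therefore has a smallest fixed point $M$.

For this $M$, write $\xi(U+v)=-\mu v-Mu$ with $|u|\le1$ and $u\cdot v=|v|$. By (1.2),
$$|g-\xi(U+v)|\le\tfrac L2\|v\|=M/2\quad\nu\text{-a.e.}$$
Hence $|g+\mu v|\le\frac32M$ and $-g\cdot v\ge\mu|v|^2+\frac M2|v|$. ∎

**Lemma 3.3** (Number of cuts). *Suppose that $\|Z^\star-X_0\|\le\frac54R$. Suppose also that $T$ cuts $(g,Z)$ with centers (3.3) all satisfy $g\ne0$ and*
$$\langle g,Z-Z^\star\rangle\ge\frac\tau3\|g^\circ\|+\frac R{2n}|\bar g|.\tag{3.6}$$
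*Then $T\le73n+3d\log(5nd)$.*

*Proof.* Choose $V$ to contain all the cut directions and $h=Z^\star-X_0$. A half-space containing the centroid of a log-concave density has mass at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.12). Each cut therefore retains a fraction between $1/e$ and $1-1/e$ of the mass. In particular the centers are well defined, and
$$\mathbb P(W\in\mathcal K_T)\le(1-1/e)^T.$$

By (3.6), $\mathcal K_T$ contains $h+S$, where
$$S=\Big\{w\in V:|\bar w|\le\frac R{2n},\ \ |\langle g_i^\circ,w\rangle|\le\frac\tau3\|g_i^\circ\|\text{ for }i\le T\Big\}.$$
Each of these $T$ slabs extends two standard deviations to either side, so it has probability at least $0.95$. By Šidák (1967), a centered Gaussian gives an intersection of symmetric slabs at least the product of their probabilities. The condition on $\bar W$ is independent of the slabs. Confining each coordinate of $\bar W$ to $[-R/(2n\sqrt d),R/(2n\sqrt d)]$ shows that it has probability at least $(5nd)^{-d}$.

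Let $\langle\cdot,\cdot\rangle_*$ be the inner product given by the inverse covariance of $W$. Then $\langle h,h\rangle_*\le36\|h\|^2/\tau^2\le58n$. Since $S$ is symmetric,
$$\mathbb P(W\in h+S)=e^{-\langle h,h\rangle_*/2}\,\mathbb E\big[\mathbf 1_S(W)\cosh\langle h,W\rangle_*\big]\ge e^{-29n}\,0.95^T(5nd)^{-d}.$$
The claim follows because $0.95/(1-1/e)>e^{0.4}$. ∎

*Proof of Theorem 3.1.* Take $Z^\star$ from Lemma 3.1. We bound the number of cuts, the number of descents and the distance traveled.

*Cuts.* A cut from Step 2 has $g=Z-X_0\ne0$ and $\langle g,Z-Z^\star\rangle\ge\frac R4\|g\|$, which implies (3.6).

For Step 5, note that $\theta\mu=\Delta/\tau^2$. The arithmetic–geometric mean inequality gives
$$D\ge\Delta\|v\|/\tau=\theta\mu\tau\|v\|.\tag{3.7}$$
Using (3.5), convexity, (3.4) and $\widetilde F(X)-m_F\ge\Delta$, we find
$$\begin{aligned}\theta\langle g,Z-Z^\star\rangle&=-\langle g,v\rangle+(1-\theta)\langle g,Y-X\rangle+\theta\langle g,Y-Z^\star\rangle\\&\ge2D-\big(\widetilde F(X)-\widetilde F(Y)\big)+\theta r\|g^\circ\|_1.\end{aligned}$$
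If Step 5 records a cut, the right side is at least $D+\theta r\|g^\circ\|_1>0$. So $g\ne0$, and by (3.7),
$$\langle g,Z-Z^\star\rangle\ge P+Q,\qquad P:=\mu\tau\|v\|,\quad Q:=r\|g^\circ\|_1.$$

The pointwise bound in (3.5) yields
$$\|g^\circ\|^2=\langle g^\circ,g\rangle\le\mu\|v\|\|g^\circ\|+\tfrac32L\|v\|\|g^\circ\|_1.$$
Since $\mu\ge\Lambda/\tau^2=L\tau/r$, the number $y=\tau\|g^\circ\|$ satisfies $y^2\le Py+\frac32PQ$. Hence $y\le P+\frac32Q$. Similarly,
$$|\bar g|\le(\mu+\tfrac32L)\|v\|\le\frac{\tau+\frac32r}{\tau^2}\,P\le\frac{nP}R.$$
The right side of (3.6) is thus at most $\frac P3+\frac Q2+\frac P2\le P+Q$. All cuts satisfy (3.6), and Lemma 3.3 bounds their number.

*Descents.* Initially $\Delta\le LR^2/2$, and $\log(LR^2/\varepsilon)\le\frac52\log n$ by (3.1). A descent replaces $\Delta$ by some $\Delta'\le(1-\theta/2)\Delta$. Unless the method then stops, the potential $\Lambda/\Delta-\log\Delta$ increases by at least
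$$\frac\theta2\Big(\frac\Lambda\Delta+1\Big)=\frac12.$$
While $\Delta>\varepsilon$, its total increase is at most $n+\frac52\log n$. So there are at most $1+2n+5\log n$ descents, and the method stops. Its error is at most $2\varepsilon$.

*Distance.* At a descent,
$$\|Y-X_0\|\le\max\{\|X-X_0\|,\tfrac32R\}+\|v\|,$$
and (3.7) gives $\|v\|\le\tau(\Delta-\Delta')/\Delta$. Before the last descent this is at most $\tau\log(\Delta/\Delta')$. At the last descent it is at most $2\tau$, because $\Delta'\ge-\varepsilon$. The output therefore satisfies
$$\|X-X_0\|\le\tfrac32R+\frac{2+\frac52\log n}{\sqrt n}\,R\le2R.$$

Each pass through Table 1 uses at most two calls. Including the computation of $\ell$, the total is at most $C_1(n+d\log(nd))$ for a universal $C_1\ge1$. If $k\ge Cd\log(2d)$ with $C$ large, then $n=\lfloor k/(2C_1)\rfloor$ is at least $2000$ and requires at most $k$ calls. The theorem now follows from (3.1). ∎

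### 3.3 Lower Bounds

**Theorem 3.2** (Lower bounds). *Let $s\ge1$ and $k\ge2$.*

**(i)** *If $\rho_0$ is non-atomic and carried by a hyperplane, there is $R_0=R_0(\rho_0,k,s)>0$ such that, for $R\le R_0$,*
$$\mathcal E_k(\rho_0,R,s)\ge c/k^2.$$

**(ii)** *If $d$ is even, $\rho_0$ is uniform on $(\mathbb S^1)^{d/2}\subset\mathbb R^d$, $k\ge d$ and $R\le c_sk^{-3}$, then*
$$\mathcal E_k(\rho_0,R,s)\ge c_s\sqrt d/k^{5/2}.$$

**(iii)** *Let $C_s\log^3k\le d\le k$. If $\rho_0$ is uniform on $\{\pm1\}^d$ and $R\le1$, or if $\rho_0=\mathcal N(0,I_d)$ and $R\le c_sk^{-3}$, then*
$$\mathcal E_k(\rho_0,R,s)\ge\frac{c_s\sqrt d}{k^{5/2}\sqrt{\log k}}.$$

The three measures in (ii) and (iii) are centered and isotropic, and they satisfy $\mathbb E(u\cdot X_0)^4\le3(\mathbb E(u\cdot X_0)^2)^2$. Hölder's inequality gives $\kappa\ge\sigma/\sqrt{3d}\ge2/5$. For $R\le1/5$ and $k\ge Cd\log(2d)$, Theorem 3.1 therefore gives
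$$\mathcal E_k(\rho_0,R,2)\le C\sqrt d/k^{5/2}.$$
This matches (ii), and it matches (iii) up to $\sqrt{\log k}$. Theorem 3.1 and part (i) also give the following.

**Corollary 3.1** (Dichotomy). *Let $\rho_0$ be non-atomic. As $k\to\infty$, the quantity $\limsup_{R\to0}\mathcal E_k(\rho_0,R,2)$ has exact order $k^{-2}$ if $\rho_0$ is carried by a hyperplane. Otherwise it is $O(k^{-5/2})$.*

The hard functionals are smoothed maxima of convex moments $\int\phi_i\,d\rho$, arranged so that each call reveals at most one new moment. The cost of (1.2) is governed by the ratio of the $L^\infty$ and $L^2(\rho_0)$ norms of $\nabla\phi_i$. We first construct the smoothed maximum.

Fix an integer $K\ge2$ and a real number $q\ge K$, and set $\lambda=q/(q-1)$. For $a,h>0$ let
$$\Theta(a,h)=\begin{cases}h+\dfrac h{q-1}\Big(\dfrac a{\lambda h}\Big)^q,&a\le\lambda h,\\ a,&a\ge\lambda h.\end{cases}$$
For $a=(a_0,\dots,a_K)\in(0,\infty)^{K+1}$, define $H_K=a_K$, then $H_j=\Theta(a_j,H_{j+1})$ for $j<K$, and finally $H=H_0$. We write $|\cdot|_1$ for the $\ell^1$ norm.

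**Lemma 3.4** (Smoothed maximum).

**(a)** *$H$ is $C^1$, convex and nondecreasing in each variable, and $H\ge\max_ja_j$.*

**(b)** *Suppose that $a_l\le\lambda^{j-l}a_j$ for all $l>j$. Then $H_j(a)=a_j$ and $\partial_lH(a)=0$ for $l>j$. Moreover, $H(a)$ and $\nabla H(a)$ are determined by $a_0,\dots,a_j$.*

**(c)** *$|\nabla H|_1\le2$, and $|\nabla H(a)-\nabla H(a')|_1\le12q\max_j|\log a_j-\log a_j'|$.*

*Proof.* The function $\Theta$ is the perspective of the convex $C^1$ function $\Theta(\cdot,1)$, which dominates $\max\{\cdot,1\}$. With $\vartheta=\min\{1,a/(\lambda h)\}$, its partial derivatives are $\vartheta^{q-1}\ge0$ and $1-\vartheta^q\ge0$. This proves (a). It also gives, with $\vartheta_j=\min\{1,a_j/(\lambda H_{j+1})\}$,
$$\nabla H_j=\vartheta_j^{q-1}e_j+(1-\vartheta_j^q)\nabla H_{j+1}.\tag{3.8}$$

In (b), monotonicity and backward induction give $H_l\le\lambda^{j-l}a_j$ for $l>j$. So $H_j=a_j$ and $\nabla H_j=e_j$. The remaining claims follow from the recursion.

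For (c), the inequality $\vartheta^{q-1}(1-\vartheta)\le1/q$ and (3.8) give $|\nabla H_j|_1\le1+(K-j)/q\le2$. Now let $(\log a_j)_j$ move along a line with $\ell^\infty$ speed $1$. Each $H_j$ is monotone and homogeneous of degree one, so $\log H_j$ has speed at most $1$. Hence $|\dot\vartheta_j|\le2\vartheta_j$ almost everywhere. Differentiating (3.8) gives
$$\Big|\frac d{dt}\nabla H_j\Big|_1\le6q\,\vartheta_j^{q-1}+(1-\vartheta_j^q)\Big|\frac d{dt}\nabla H_{j+1}\Big|_1.$$
By backward induction and comparison with (3.8), the left side is at most $6q|\nabla H_j|_1\le12q$. ∎

**Proposition 3.1** (Reduction to test functions). *Let $K=k+1$ and $N\ge257s^2K$. Let $\phi_1,\dots,\phi_N:\mathbb R^d\to[\frac12,\infty)$ be convex and differentiable. Write $A_i(\rho)=\int\phi_i\,d\rho$, and suppose that $A_i(\rho_0)=1$. Suppose further that, for some $b,B,G,J>0$ and $\eta=bR/\sqrt{8K}$, the following hold.*

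**(T1)** *$|\nabla\phi_i|\le G$, $|\nabla\phi_i|^2\le B^2\phi_i$, and $\nabla\phi_i$ is $J$-Lipschitz.*

**(T2)** *The Gram matrix of the $\nabla\phi_i$ in $L^2(\rho_0)$ has its eigenvalues in $[b^2/2,2b^2]$.*

**(T3)** *$J\eta\le BG$. For each set $I$ of $K$ indices, some $\rho^\star$ with $W_2(\rho^\star,\rho_0)\le R$ satisfies $A_i(\rho^\star)\le1-\eta$ for all $i\in I$.*

*Then*
$$\mathcal E_k(\rho_0,R,s)\ge\frac{b^2}{2176\,BG\,K^2}.$$
*Condition (T3) follows from the other hypotheses whenever $R\le b/(J\sqrt{2K})$.*

*Proof. Step 1: condition (T3) for small $R$.* By (T2), there is $h$ in the span of $\{\nabla\phi_i(X_0)\}_{i\in I}$ with
$$\langle\nabla\phi_i(X_0),h\rangle=-2\eta\quad(i\in I),\qquad\|h\|^2\le8K\eta^2/b^2=R^2.$$
If $R\le b/(J\sqrt{2K})$, the law $\rho^\star$ of $X_0+h$ has $A_i(\rho^\star)\le1-2\eta+JR^2/2\le1-\eta$. Also $b^2/2\le\|\nabla\phi_i(X_0)\|^2\le\min\{B^2,G^2\}$, so $J\eta\le b^2/(4K)\le BG$.

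*Step 2: the functionals.* Since $A_i\ge\frac12$, condition (T3) forces $\eta\le\frac12$. Set $q=4K/\eta$ and $\alpha=L/(34qBG)$. For distinct indices $i_1,\dots,i_K$, define
$$F[\rho]=\alpha H(a(\rho)),\qquad a_0=1-\eta,\qquad a_j(\rho)=\lambda^{-j}A_{i_j}(\rho)\quad(1\le j\le K).$$
By Lemma 3.4(a), the lift of $F$ is convex and differentiable, and
$$\nabla_{W_2}F[\rho](x)=\alpha\sum_{j=1}^K\lambda^{-j}\,\partial_jH(a(\rho))\,\nabla\phi_{i_j}(x).$$
This field is Lipschitz in $x$ with constant $2\alpha J\le L/2$. The lift of $\log A_i$ has gradient of norm at most $B/\sqrt{A_i}\le\sqrt2B$. By Lemma 3.4(c), the field is therefore $W_2$-Lipschitz, uniformly in $x$, with constant $12\sqrt2\,\alpha qBG\le L/2$. Hence $F\in\mathcal F_L$.

We have $F\ge\alpha a_0$ everywhere. Equality holds at the measure $\rho^\star$ of (T3) for $I=\{i_1,\dots,i_K\}$, by Lemma 3.4(b) with $j=0$. So every such $F$ is admissible, with $m_F=\alpha(1-\eta)$.

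*Step 3: the adversary.* We may assume that the algorithm makes exactly $k$ calls. At the $j$-th query $\rho^j$, choose $i_j$ to maximize $A_i(\rho^j)$ among the unused indices. However the list is completed, $a_l(\rho^j)\le\lambda^{j-l}a_j(\rho^j)$ for $l>j$. By Lemma 3.4(b), the value and the entire gradient field at $\rho^j$ are determined by $i_1,\dots,i_j$. The answers are thus consistent with every completion.

Represent the output $\hat\rho$ by $\hat X$ with $\|\hat X-X_0\|\le sR$. By (T2),
$$\sum_{i=1}^N\langle\nabla\phi_i(X_0),\hat X-X_0\rangle^2\le2b^2s^2R^2=16s^2K\eta^2.$$
At least $256s^2K$ indices are unused, so one of them has $|\langle\nabla\phi_i(X_0),\hat X-X_0\rangle|\le\eta/4$. Take it as $i_K$. Convexity gives $A_{i_K}(\hat\rho)\ge1-\eta/4$, and $\lambda^{-K}\ge1-K/q=1-\eta/4$. Hence $H(a(\hat\rho))\ge1-\eta/2$, and
$$F[\hat\rho]-m_F\ge\frac{\alpha\eta}2=\frac{b^2LR^2}{2176\,BG\,K^2}.\qquad∎$$

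## 4 Examples

We now prove Theorem 3.2 by constructing test functions. Throughout, $K=k+1$ and $N_0=257s^2K$.

**Example 1: A measure on a hyperplane.** After a rigid motion, the hyperplane is $\{x_d=0\}$. Write $x=(x',x_d)$. Since $\rho_0$ is non-atomic, there are $N=\lceil N_0\rceil$ orthonormal functions in $L^2(\rho_0)$ with values $\pm1$. Approximate them closely in $L^2(\rho_0)$ by functions $\chi_i\in C_c^\infty(\mathbb R^{d-1})$. With $\zeta(y)=\sqrt{1+y^2}$, set
$$f_i(x)=\zeta\big(x_d/\delta+\chi_i(x')\big)+D\sqrt{1+|x'|^2}.$$
The Hessian of the first term is a positive semidefinite matrix plus $\zeta'\nabla^2\chi_i$. Since $|\zeta'|\le1$ and $\chi_i$ has compact support, a large $D$ makes every $f_i$ convex for all $\delta>0$. Each $f_i$ has bounded Hessian.

The integrals $\int f_i\,d\rho_0$ do not depend on $\delta$. Choose $a>0$ with $a\int f_i\,d\rho_0\le\frac12$ for all $i$, and put
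$$\phi_i=1+a\Big(f_i-\int f_i\,d\rho_0\Big)\ge\frac12.$$
As $\delta\to0$, the fields $\delta\nabla f_i$ converge uniformly on the hyperplane to $\zeta'(\chi_i)e_d$. Their Gram matrix is close to $\frac12I$, because $\zeta'(\pm1)=\pm1/\sqrt2$. For small $\delta$ we also have $\delta|\nabla f_i|\le2$ on $\mathbb R^d$.

So (T1) and (T2) hold with $b^2=a^2/(2\delta^2)$, $G=2a/\delta$, $B=\sqrt2G$ and some finite $J$. Then $b^2/(BG)=1/(8\sqrt2)$, and Proposition 3.1 proves Theorem 3.2(i).

**Ridge functions.** The remaining examples share one construction. Given unit vectors $u_i$, a threshold $t$ and a width $w>0$, let
$$f_i(x)=\psi(u_i\cdot x-t),\qquad\psi(y)=\int_0^y\min\{z_+,w\}\,dz.$$
In each example the law of $u_i\cdot X_0$ does not depend on $i$. Set
$$p=\rho_0(u_i\cdot x>t),\qquad m=\int f_i\,d\rho_0,\qquad\beta^2=\int|\nabla f_i|^2\,d\rho_0,$$
and let $\Gamma$ be the Gram matrix of the $\nabla f_i$. We will check that
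$$m\le w^2p,\qquad\beta^2\ge w^2p/20>0,\qquad\|\Gamma-\beta^2I\|_{\mathrm{op}}\le\beta^2/2.\tag{4.1}$$
Since $\psi'^2\le2\psi$, the functions $\phi_i=\frac12+f_i/(2m)$ then satisfy (T1) and (T2) with
$$b=\frac\beta{2m},\qquad B=\frac1{\sqrt m},\qquad G=\frac w{2m},\qquad J=\frac1{2m}.$$
Here $J\le BG$ and $b^2/(BG)=\beta^2/(2w\sqrt m)\ge\sqrt p/40$. If there are at least $N_0$ vectors $u_i$, Proposition 3.1 gives
$$\mathcal E_k(\rho_0,R,s)\ge c\sqrt p/k^2\tag{4.2}$$
whenever (T3) holds, and in particular for $R\le\beta/\sqrt{2K}$.

**Example 2: A product of circles.** Let $M=\lceil2N_0/d\rceil$, so that $2\le M\le C_sk/d$. In the plane of each of the $d/2$ circles, take $M$ equally spaced unit vectors. Set $t=\cos(\pi/M)$ and $w=1-t\ge2/M^2$. Then $p=1/M$.

Gradients from different circles point in orthogonal planes, and those from one circle are supported on disjoint arcs. Hence $\Gamma=\beta^2I$. On its arc, $u_i\cdot x-t$ is at most $w$, and on the middle half of the arc it is at least $w/2$. So $m\le w^2p/2$ and $\beta^2\ge w^2p/8$, which gives (4.1). Since $\beta/\sqrt{2K}\ge c_sk^{-3}$, the bound (4.2) proves Theorem 3.2(ii).

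**Example 3: The discrete cube.** Let $D$ be the least positive integer with $\lfloor d/D\rfloor2^D\ge N_0$. Under the hypotheses of (iii) it exists, and $2\le D\le C_s\log k$. Minimality gives $2^{-D}\ge d/(4DN_0)$.

Take $\lfloor d/D\rfloor$ disjoint blocks of $D$ coordinates. For each block and each $y\in\{\pm1\}^D$, take the unit vector equal to $y/\sqrt D$ on that block and zero elsewhere. Set $w=2/\sqrt D$ and $t=\sqrt D-w\ge0$. On the cube, $u_i\cdot x-t$ equals $w$ if $x$ agrees with $y$ on the block, and it is nonpositive otherwise. Thus $p=2^{-D}$, $\beta^2=2m=w^2p$ and $\Gamma=\beta^2I$, which gives (4.1).

We verify (T3) directly for every $R\le1$. Here $b=1/\beta$, so $\eta=R/(\beta\sqrt{8K})$. Since $8K\beta^2\ge c_sd/D^2\ge4$, we have $\eta\le\frac12$, and hence $J\eta\le BG$. Given $I$, let
$$X^\star=X_0-2\eta\sum_{i\in I}\nabla f_i(X_0).$$
Then $\|X^\star-X_0\|=2\eta\beta\sqrt K\le R$. This map multiplies each block of each particle by a factor in $[0,1]$. As $t\ge0$, no particle enters a half-space $\{u_i\cdot x>t\}$ from outside. So $f_i(X^\star)=(1-2\eta)^2f_i(X_0)$ for $i\in I$, and
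$$A_i(X^\star_\#\nu)=\tfrac12+\tfrac12(1-2\eta)^2\le1-\eta.$$
Since $p\ge c_sd/(k\log k)$, the bound (4.2) proves Theorem 3.2(iii) for the cube.

**Example 4: The standard Gaussian.** Let $Y$ be a standard normal variable with density $\varphi$, and let $M=\lceil N_0/d\rceil\le C_sk/d$. For a small universal constant $c_1$, choose $t\ge1$ with $Mt^2\,\mathbb P(Y>t)=c_1$, and set $w=1/t$. Then
$$t^2\le C\log(2M),\qquad p=\frac{c_1}{Mt^2}\ge\frac{c_sd}{k\log k}.$$
The bounds $\frac y{1+y^2}\varphi(y)\le\mathbb P(Y>y)\le\varphi(y)/y$ give
$$m\le w\,\mathbb E(Y-t)_+\le w^2p,\qquad\beta^2\ge w^2\,\mathbb P(Y>t+w)\ge\tfrac14e^{-3/2}w^2p\ge w^2p/20.$$

Let the $u_i$ be the vectors of $M$ orthonormal bases, chosen so that $\varrho_{ij}=u_i\cdot u_j$ satisfies $|\varrho_{ij}|\le1/(2t^2)$ for $i\ne j$. For independent random bases, each pair fails this condition with probability at most $2e^{-d/(8t^4)}$. So such bases exist when $d\ge C_s\log^3k$. The matrix $(\varrho_{ij})$ has eigenvalues in $\{0,M\}$, and $\sum_j\varrho_{ij}^2=M$.

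For standard normal variables $Y,Y'$ with correlation $\varrho$, put
$$Q(\varrho)=\mathbb E\,\psi'(Y-t)\psi'(Y'-t).$$
Then $\Gamma_{ij}=\varrho_{ij}Q(\varrho_{ij})$ and $Q(0)\le p^2$. Gaussian integration by parts gives $Q'(\varrho)=\mathbb P(Y,Y'\in[t,t+w])$. For $|\varrho|\le1/(2t^2)$, the joint density on this square is at most $Ce^{-t^2}$. Hence $Q'(\varrho)\le Cw^2e^{-t^2}\le Cp^2$, and
$$|\Gamma_{ij}-Q(0)\varrho_{ij}|\le Cp^2\varrho_{ij}^2\qquad(i\ne j).$$
Bounding the norm of this symmetric error matrix by its largest absolute row sum, we get
$$\|\Gamma-\beta^2I\|_{\mathrm{op}}\le Q(0)M+Cp^2M\le Cc_1w^2p\le\beta^2/2$$
for small $c_1$. This completes (4.1). Since $\beta/\sqrt{2K}\ge c_sk^{-3}$, the bound (4.2) finishes the proof of Theorem 3.2. ∎

**Remark 4.1** (The pointwise condition is needed). If (1.2) is weakened to $L$-smoothness of $\widetilde F$, then $k^{-2}$ is optimal for the product of circles as well, for small $R$. In Example 2, replace $A_i$ by
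$$A_i(\rho)=\Big(\frac12+\frac1{4m}\int(u_i\cdot x-t)_+^2\,d\rho\Big)^{1/2}.$$
The lifts are convex, at least $\frac12$, and equal to $1$ at $X_0$. Their gradients $(u_i\cdot X-t)_+u_i/(4mA_i)$ are $J$-Lipschitz for some $J$. These gradients are orthogonal with norm $b=(8m)^{-1/2}$ at $X_0$, and they have norm at most $\sqrt2b$ everywhere.

The construction of $\rho^\star$ and the adversary in Proposition 3.1 apply unchanged. By Lemma 3.4(c), $\nabla\widetilde F$ has Lipschitz constant at most $\alpha(2J+48qb^2)$, which is at most $50\alpha qb^2$ for small $R$. Taking $\alpha=L/(50qb^2)$ forces the error $\alpha\eta/2=LR^2/(3200K^2)$.

**Remark 4.2** (Scope). The lower bounds allow queries at arbitrary measures, but they do not cover randomized algorithms. Theorem 3.1 does not cover $R>\kappa/2$ or the exact constraint $s=1$. For $R>\kappa/2>0$, a Dirac mass with error decaying like $e^{-ck/d}$ can be found within distance $\sigma+R\le(1+2/\gamma)R$ of $\rho_0$, by the proof of Proposition 2.2.
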